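\documentclass[envcountsect,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Envy-Free Pricing in Matching Markets with Budgets from a Single Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller offers $m$ items to $n$ buyers. Buyer $i$ has a budget $b_i$, values each item of a set $S_i$ at $v_i$, and has no use for the other items. The main theorem of Colini-Baldeschi, Leonardi and Zhang (2016) says that, if $b_i\ge v_i$ for all $i$, one can efficiently find envy-free item prices that collect a quarter of the optimal bundle-price envy-free revenue. We give a short proof in which one maximum-weight matching replaces their ascending auction. The proof yields a third instead of a quarter, even in comparison with all individually rational outcomes.

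The same paper also claims a $4$-approximation when $b_i<v_i$ for all $i$. For the bundle-price benchmark we refute this claim: their algorithm has unbounded ratio, and achieving any constant ratio is NP-hard. In that regime our algorithm still collects half of the optimal item-price envy-free revenue, and a third of the bundle-price optimum if no two budgets are equal.
\end{abstract}

\section{Introduction}

This paper concerns a seller who has $m$ indivisible items and knows everything about her $n$ buyers. Buyer $i$ wants the items of a \emph{preference-set} $S_i$. Each of them is worth $v_i$ to her, and she can spend at most $b_i$ in total. The seller chooses a bundle and a payment for each buyer, and would like the payments to be large without treating anybody unfairly.

Fairness can be asked for in two strengths. With \emph{bundle pricing}, it is enough that no buyer prefers the bundle and payment of another buyer to her own. With \emph{item pricing}, the seller posts a price on every item, and each buyer must receive a best bundle among all those she can afford. The second requirement implies the first. Hence the strongest kind of guarantee is one that uses item prices and competes with the best bundle prices.

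For identical items, Feldman et al.~\cite{FFLS} approximate the optimal bundle-price revenue within a factor of $2$. For arbitrary preference-sets, approximating it within $\min\{n,m\}^{1/2-\delta}$ is NP-hard for every $\delta>0$~\cite{CLSZ}. Colini-Baldeschi, Leonardi and Zhang~\cite{CLZ} showed that this obstacle disappears when $b_i\ge v_i$ for every buyer: item prices then give a $4$-approximation of the bundle-price optimum. Our purpose is to prove their theorem in a simpler way. We also examine their companion claim, a $4$-approximation with bundle prices when $b_i<v_i$ for every buyer.

\subsection{Our results}

We analyze one polynomial-time algorithm, whose outcome is always item-price envy-free.

\begin{itemize}
\item If $b_i\ge v_i$ for all $i$, it collects at least $1/3$ of the revenue of any individually rational outcome (Theorems~\ref{thm:ef} and~\ref{thm:main}). This gives the guarantees of Theorems 3.1 and 3.2 of~\cite{CLZ}, with a better constant.
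\item If $b_i<v_i$ for all $i$, it collects at least $1/2$ of the optimal item-price envy-free revenue (Theorem~\ref{thm:item}). If the budgets are pairwise distinct, it collects at least $1/3$ of the revenue of any individually rational outcome (Theorem~\ref{thm:distinct}). Both statements assume rational input and a small value of the algorithm's parameter.
\end{itemize}

We do not prove the companion claim \cite[Theorem 4.1]{CLZ} for its intended benchmark, the bundle-price optimum, because it is false. The algorithm proposed there has unbounded ratio (Example~\ref{ex}), and no polynomial-time algorithm has constant ratio unless $P=NP$ (Theorem~\ref{thm:hard}). If its benchmark is read as the item-price optimum, Theorem~\ref{thm:item} gives the guarantee with $2$ in place of $4$.

The proof for $b_i\ge v_i$ in~\cite{CLZ} follows an ascending auction through a sequence of critical prices. At each of them it runs one of two selling procedures on a shrinking market, and seven lemmas keep track of the result. Our argument has no rounds. Buyer $i$ bids $\min\{v_i,b_i/(k-\epsilon)\}$ for a $k$-th item, and the items are assigned so as to maximize the sum of the winning bids. Each item is priced at the highest losing bid that competes for it, directly or indirectly. The shift $\epsilon$ makes buyers overbid slightly. As a result nobody is assigned too few items, and nobody is assigned more than one item too many. Envy-freeness and the revenue bound follow from these two facts in a few lines. The only outside result needed is that a maximum-weight bipartite matching can be found in polynomial time, and it is used only for the running time.

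\subsection{Related work}

\textit{Envy-free pricing.} Prices that support a maximum-weight matching go back to Shapley and Shubik~\cite{SS}, and Guruswami et al.~\cite{GHK} used such prices to raise revenue from unit-demand buyers. Lemma~\ref{lem:prices} is a special case of this classical construction, with each bid viewed as a unit-demand buyer. We prove it directly. For identical items and budgets, the item-price optimum has a $2$-approximation~\cite{FFLS} and an FPTAS~\cite{BFMZ}. Theorem~\ref{thm:item} extends the factor $2$ to arbitrary preference-sets when $b_i<v_i$.

\textit{Revenue maximization with budgets.} The closest work is~\cite{CLZ}. We keep two of its ideas: competition spreads along alternating paths, and the optimal payment of a buyer is bounded either by her budget or by the prices of the items she wants. For divisible goods, market-clearing prices are known to collect half of the best individually rational revenue; see Caragiannis, Ipsen and Skoulakis~\cite{CIS} and, for value maximizers, Liu, Shen and Wang~\cite{LSW}. Inequality~\eqref{eq:opt} is an analogue of these bounds for indivisible items.

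\textit{Apportionment and semi-matchings.} The quotients $b_i/(k-\epsilon)$ are those of the divisor methods of apportionment~\cite{BY}. Without the cap $v_i$, our objective is the weighted harmonic welfare of Montanari et al.~\cite{MSST}. Optimizing such an objective by copying vertices, and analyzing the optimum by moving items along paths, is standard for semi-matchings~\cite{HLLT}. Our contribution is to see that capped and shifted quotients turn these tools into an envy-free pricing algorithm.

\section{Preliminaries}

There is a set $I$ of $n$ buyers and a set $J$ of $m$ items. Buyer $i$ is described by $S_i\subseteq J$, $v_i>0$ and $b_i\ge0$. An \emph{outcome} $\langle\mathbf X,\mathbf p\rangle$ consists of disjoint bundles $X_i\subseteq J$ and payments $p_i\ge0$. Its \emph{revenue} is $\sum_ip_i$. The utility of buyer $i$ for a bundle $X$ at price $p$ is
\[
u_i(X,p)=\begin{cases}v_i|X\cap S_i|-p&\text{if }p\le b_i,\\-\infty&\text{otherwise.}\end{cases}
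\]
For item prices $\rho_j\ge0$ we write $\rho(X)=\sum_{j\in X}\rho_j$. An outcome is
\begin{itemize}
\item \emph{individually rational} if $u_i(X_i,p_i)\ge0$ for all $i$;
\item \emph{bundle-price} (or \emph{pairwise}) \emph{envy-free} if it is individually rational and $u_i(X_i,p_i)\ge u_i(X_\ell,p_\ell)$ for all buyers $i,\ell$;
\item \emph{item-price envy-free} if there are prices $\rho$ with $p_i=\rho(X_i)$ and $u_i(X_i,p_i)\ge u_i(X,\rho(X))$ for all $i$ and all $X\subseteq J$.
\end{itemize}
Each property implies the one above it. The suprema of the revenue over the three classes therefore satisfy
\[
\OPT_{\rm item}\le\OPT_{\rm bundle}\le\OPT_{\rm IR}.
\]

We assume that every item is wanted by somebody and that every budget is positive. Deleting the other items and buyers lowers none of the three benchmarks. All our prices will be positive, so they can be put back without creating envy: the items stay unsold at a positive price, and the buyers get nothing.

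\subsection{Bids}

Fix $\epsilon\in(0,1)$. For $k\ge1$, the \emph{$k$-th bid} of buyer $i$ is
\[
w_i(k)=\min\Bigl\{v_i,\ \frac{b_i}{k-\epsilon}\Bigr\}.
\]
Bids are positive and nonincreasing in $k$. An \emph{assignment} is a partition of $J$ into possibly empty sets $Y_i\subseteq S_i$, one for each buyer. We write $y_i=|Y_i|$. The \emph{weight} of the assignment is $\sum_i\sum_{k=1}^{y_i}w_i(k)$.

\subsection{Graph representation}\label{sec:graph}

Make $m$ copies of each buyer $i$, and join the $k$-th copy to every item of $S_i$ by an edge of weight $w_i(k)$. Every assignment gives a matching of the same weight. Conversely, a maximum-weight matching covers all items, since an uncovered item would have a free neighbor. It thus gives an assignment, whose weight is no smaller because bids are nonincreasing. So an assignment of maximum weight is found by one bipartite matching computation, which takes polynomial time~\cite{Sch}.

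Given an assignment, we write $i\to\ell$ for distinct buyers with $S_i\cap Y_\ell\ne\emptyset$, that is, when $i$ wants an item assigned to $\ell$. We say that $h$ \emph{reaches} $i$ if there is a directed path from $h$ to $i$. Every buyer reaches herself.

\section{A single-matching algorithm for $b_i\ge v_i$}\label{sec:main}

\subsection{Detailed description}

Algorithm~\ref{alg} assigns the items, prices them, and lets each buyer keep as much of her share as she can pay for. It runs in polynomial time by Section~\ref{sec:graph}. In this section any $\epsilon\in(0,1)$ will do, for instance $\epsilon=1/2$. We denote the revenue of the algorithm by $R=\sum_ip_i$.

\begin{algorithm}[ht]
\caption{Pricing from one matching}\label{alg}
\begin{enumerate}
\item Compute an assignment $(Y_i)_{i\in I}$ of maximum weight.
\item For each buyer $i$, let $q_i=\max\{w_h(y_h+1): h\text{ reaches }i\}$, and set $\rho_j=q_i$ for all $j\in Y_i$.
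\item Give buyer $i$ any set $X_i\subseteq Y_i$ of $\min\{y_i,\lfloor b_i/q_i\rfloor\}$ items, and charge her $p_i=q_i|X_i|$.
\end{enumerate}
\end{algorithm}

\subsection{Main result}

The first lemma describes the prices and the second describes the bundles. Both hold in every market.

\begin{lemma}\label{lem:prices}
For every buyer $i$:
\textup{(a)} $q_i\ge w_i(y_i+1)$;
\textup{(b)} $\rho_j\ge q_i$ for all $j\in S_i$;
\textup{(c)} $q_i\le w_i(y_i)$ if $y_i\ge1$.
\end{lemma}

\begin{proof}
Part (a) holds because $i$ reaches herself. For (b), let $j\in S_i\cap Y_\ell$. Whoever reaches $i$ also reaches $\ell$, so $\rho_j=q_\ell\ge q_i$.

For (c), we show that $w_h(y_h+1)\le w_i(y_i)$ whenever $h$ reaches $i$. This is clear if $h=i$. Otherwise take a simple path from $h$ to $i$, and let each buyer on it except $i$ take an item she wants from her successor. In the new assignment $h$ has one more item, $i$ has one fewer, and all other sizes are unchanged. The weight changes by $w_h(y_h+1)-w_i(y_i)$, which cannot be positive. \qed
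\end{proof}

\begin{lemma}\label{lem:bundles}
For every buyer $i$:
\textup{(a)} $|X_i|=\lfloor b_i/q_i\rfloor$ if $q_i<v_i$;
\textup{(b)} $|X_i|\ge y_i-1$.
\end{lemma}

\begin{proof}
If $q_i<v_i$, Lemma~\ref{lem:prices}(a) gives $b_i/q_i\le y_i+1-\epsilon$, so $\lfloor b_i/q_i\rfloor\le y_i$. If $y_i\ge1$, Lemma~\ref{lem:prices}(c) gives $b_i/q_i\ge y_i-\epsilon$, so $\lfloor b_i/q_i\rfloor\ge y_i-1$. \qed
\end{proof}

We turn first to envy-freeness and then to revenue.

\begin{theorem}\label{thm:ef}
In every market, the outcome of Algorithm~\ref{alg} is item-price envy-free.
\end{theorem}

\begin{proof}
Buyer $i$ can afford $X_i$, and her utility is $(v_i-q_i)|X_i|$. Consider any affordable bundle, and let $k$ be the number of its items in $S_i$. By Lemma~\ref{lem:prices}(b) it costs at least $kq_i$. Hence $k\le\lfloor b_i/q_i\rfloor$, and its utility is at most $(v_i-q_i)k$.

If $q_i<v_i$, then $k\le|X_i|$ by Lemma~\ref{lem:bundles}(a), so the bundle is no better than $X_i$. If $q_i\ge v_i$, the bundle has utility at most $0$. In that case $X_i$ has utility exactly $0$, because $y_i=0$ or $q_i=v_i$ by Lemma~\ref{lem:prices}(c). \qed
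\end{proof}

\begin{theorem}\label{thm:main}
If $b_i\ge v_i$ for every buyer $i$, then $R\ge\OPT_{\rm IR}/3\ge\OPT_{\rm bundle}/3$.
\end{theorem}

\begin{proof}
Let $\langle\mathbf X^*,\mathbf p^*\rangle$ be individually rational. We claim that $p_i^*\le\rho(X_i^*)+p_i$ for every $i$. If $q_i\ge v_i$ or $X_i^*\cap S_i=\emptyset$, then $p_i^*\le v_i|X_i^*\cap S_i|\le\rho(X_i^*)$ by Lemma~\ref{lem:prices}(b). Otherwise Lemmas~\ref{lem:prices}(b) and~\ref{lem:bundles}(a) give
\[
p_i^*\le b_i<q_i+q_i\lfloor b_i/q_i\rfloor\le\rho(X_i^*)+p_i .
\]
The bundles $X_i^*$ are disjoint, so summing over the buyers shows that, in every market,
\begin{equation}\label{eq:opt}
\OPT_{\rm IR}\le\rho(J)+R .
\end{equation}

We now use the hypothesis. If $y_i\ge1$, then $q_i\le v_i\le b_i$ by Lemma~\ref{lem:prices}(c), so $|X_i|\ge1$. Lemma~\ref{lem:bundles}(b) then gives $y_i\le|X_i|+1\le2|X_i|$. Therefore $\rho(J)=\sum_iq_iy_i\le2R$, and~\eqref{eq:opt} completes the proof. \qed
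\end{proof}

\section{The same algorithm for $b_i<v_i$}\label{sec:low}

The proof of the main theorem is complete, and the rest of the paper deals with the companion claim. We begin by showing where that claim fails.

\begin{example}\label{ex}
Let $J=\{1,\dots,m\}$ with $m\ge3$, and let all valuations be $3$. For $j\in J$, buyer $j$ has budget $1$ and wants only item $j$. Buyer $0$ has budget $2$ and wants every item. Sell $\{1,2\}$ to buyer $0$ for $2$, and sell each item $j\ge3$ to buyer $j$ for $1$. Buyer $0$ prefers her pair to any single item, and buyers $1$ and $2$ cannot afford the pair. The outcome is bundle-price envy-free and has revenue $m$.

On this instance the first critical price of Algorithm~4 of~\cite{CLZ} is $1$, and all $m+1$ buyers form one group. They cannot each receive an item, so that algorithm drops the buyers of budget $1$ and earns at most $2$. The analysis in \cite[Appendix E]{CLZ} asserts that buyers dropped in this way receive nothing in the optimum either. The outcome above shows that this is not so.
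\end{example}

\subsection{Detailed description}

We use Algorithm~\ref{alg} with a small shift. Assume that the input is rational, and scale it so that all valuations and budgets are integers. Put
\begin{equation}\label{eq:eps}
B=\max_ib_i,\qquad\epsilon=\frac1{4mB}.
\end{equation}
The running time remains polynomial, and Theorem~\ref{thm:ef} still applies. For integers $k\ge1$ and $1\le t\le B$ we now have
\begin{equation}\label{eq:round}
w_i(k)>t\quad\Longrightarrow\quad v_i>t\ \text{ and }\ b_i\ge kt,
\end{equation}
because $w_i(k)>t$ gives $b_i>kt-\epsilon t>kt-1$.

\subsection{Main result}

The assertion that fails in Example~\ref{ex} has a valid counterpart for item prices.

\begin{lemma}\label{lem:losers}
Let the data be integers and let $\epsilon$ be as in~\eqref{eq:eps}. Suppose that $b_\ell<v_\ell$ and $X_\ell=\emptyset$. Then, in every item-price envy-free outcome, all items of $S_\ell$ cost more than $b_\ell$.
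\end{lemma}

\begin{proof}
Let the outcome have prices $\rho^*$ and bundles $X_i^*$. Discarding unwanted items keeps a bundle optimal, so we may assume that $X_i^*\subseteq S_i$. Put $t=b_\ell$. We have $q_\ell>t$: if $y_\ell=0$ then $q_\ell\ge w_\ell(1)>t$, and otherwise $\lfloor b_\ell/q_\ell\rfloor=0$. Define
\[
T=\{i:q_i>t\},\qquad L=\{j:\rho^*_j\le t<\rho_j\},\qquad c_i=|Y_i\cap L|,
\]
so that $|L|=\sum_{i\in T}c_i$. We first show that
\begin{equation}\label{eq:demand}
i\in T\ \text{ and }\ w_i(k)>t\quad\Longrightarrow\quad|X_i^*\cap L|\ge\min\{k,|S_i\cap L|\}.
\end{equation}
If not, $X_i^*$ has fewer than $k$ items of $L$ and misses some $j\in S_i\cap L$. By Lemma~\ref{lem:prices}(b), every item of $S_i\setminus L$ costs more than $t$ under $\rho^*$. If $X_i^*$ contains such an item, buyer $i$ gains by exchanging it for $j$. Otherwise $X_i^*\cup\{j\}$ costs at most $kt$, and by~\eqref{eq:round} she gains by adding $j$. Both cases contradict envy-freeness.

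If $i\in T$ and $c_i\ge1$, then $w_i(c_i)\ge w_i(y_i)\ge q_i>t$. Hence~\eqref{eq:demand} gives $|X_i^*\cap L|\ge c_i$ for all $i\in T$. The bundles are disjoint and these $c_i$ sum to $|L|$, so equality holds throughout.

Call $i\in T$ \emph{eager} if $w_i(c_i+1)>t$. For an eager buyer, \eqref{eq:demand} with $k=c_i+1$ forces $|S_i\cap L|\le c_i$, that is, $S_i\cap L=Y_i\cap L$. Suppose that $i$ is eager and $i\to i'$. Then $i'\in T$, and the items of $S_i\cap Y_{i'}$ lie outside $L$. So $c_{i'}+1\le y_{i'}$, and $i'$ is eager by Lemma~\ref{lem:prices}(c).

Take $h$ that reaches $\ell$ and has $w_h(y_h+1)=q_\ell>t$. She lies in $T$ by Lemma~\ref{lem:prices}(a), and she is eager since $c_h\le y_h$. Thus $\ell$ is eager too. Now~\eqref{eq:round} gives $t=b_\ell\ge(c_\ell+1)t$, so $c_\ell=0$ and $S_\ell\cap L=\emptyset$. As $\ell\in T$, every item of $S_\ell$ costs more than $t$ under $\rho^*$. \qed
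\end{proof}

\begin{theorem}\label{thm:item}
Let the data be integers and let $\epsilon$ be as in~\eqref{eq:eps}. If $b_i<v_i$ for every buyer $i$, then $R\ge\OPT_{\rm item}/2$.
\end{theorem}

\begin{proof}
If $X_i\ne\emptyset$, then $q_i\le b_i<v_i$, and Lemma~\ref{lem:bundles}(a) gives $p_i=q_i\lfloor b_i/q_i\rfloor\ge b_i/2$. If $X_i=\emptyset$, then by Lemma~\ref{lem:losers} buyer $i$ pays nothing in any item-price envy-free outcome. \qed
\end{proof}

For the bundle-price benchmark, the difficulty lies in ties between budgets. The next two theorems are proved in Appendices~\ref{app:distinct} and~\ref{app:hard}.

\begin{theorem}\label{thm:distinct}
Let the data be integers and let $\epsilon$ be as in~\eqref{eq:eps}. If the budgets are pairwise distinct, then $R\ge\OPT_{\rm IR}/3\ge\OPT_{\rm bundle}/3$, whatever the valuations are.
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $0<\delta<1/4$. Unless $P=NP$, no polynomial-time algorithm always finds a bundle-price envy-free outcome of revenue at least $\OPT_{\rm bundle}/(n+m)^{1/4-\delta}$, even if $b_i<v_i$ for every buyer $i$. The same holds with any constant in place of $(n+m)^{1/4-\delta}$.
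\end{theorem}

\appendix

\section{Proof of Theorem~\ref{thm:distinct}}\label{app:distinct}

\begin{proof}
By~\eqref{eq:opt} it suffices to show that the unsold items have total price at most $R$. We charge each of them to a different buyer who pays at least its price. By Lemma~\ref{lem:bundles}(b), each $Y_\ell$ contains at most one unsold item. If it contains one and $X_\ell\ne\emptyset$, we charge that item to $\ell$.

In the remaining case $y_\ell=1$ and $X_\ell=\emptyset$. By Lemma~\ref{lem:prices}(c) and~\eqref{eq:eps},
\[
b_\ell<q_\ell\le\frac{b_\ell}{1-\epsilon}<b_\ell+2\epsilon b_\ell\le b_\ell+\frac1{m+1}.
\]
Choose $h$ that reaches $\ell$ and has $q_\ell=w_h(k)$, where $k=y_h+1\le m+1$. By~\eqref{eq:round}, $b_h\ge kb_\ell$ and $v_h\ge b_\ell+1>q_\ell$. Hence $q_\ell=b_h/(k-\epsilon)$, and $b_h<kq_\ell<kb_\ell+1$. It follows that
\begin{equation}\label{eq:tie}
b_h=(y_h+1)\,b_\ell .
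\end{equation}
If $y_h$ were $0$, distinctness of the budgets would give $h=\ell$, contrary to $y_\ell=1$. So $y_h\ge1$.

We have $q_h\ge q_\ell$ by Lemma~\ref{lem:prices}(a), and $q_h\le q_\ell$ because $h$ reaches $\ell$. Thus $b_h/q_h=k-\epsilon>y_h$. Buyer $h$ therefore buys all of $Y_h$ and pays at least $q_\ell$, and we charge the item to her. She has no unsold item of her own, and by~\eqref{eq:tie} she determines $b_\ell$ and hence $\ell$. So no buyer is charged twice. \qed
\end{proof}

\section{Limits of bundle pricing: proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use Zuckerman's theorem~\cite{Zuc}: for every $\eta>0$, it is NP-hard to approximate the independence number $\alpha(G)$ of a $d$-vertex graph within a factor $d^{1-\eta}$.

\begin{proof}
Let $G$ be a simple graph on $d\ge2$ vertices, and put $N=d^3$. For each vertex $u$ create a set $C_u$ of $N$ items and sets $A_{u,1},\dots,A_{u,d}$ with $|A_{u,t}|=t$. These sets are all disjoint, with two exceptions: $A_{u,1}\subseteq C_u$, and for each edge $uu'$ there is one item that belongs to $A_{u,d}$ and $A_{u',d}$ and to no other set. Degrees are below $d$, so each $A_{u,d}$ has an unshared item. The items of $A_{u,t}$ are said to have \emph{level} $t$. There are three kinds of buyers:
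\begin{itemize}
\item for each $u$, there are $N$ \emph{small buyers} with budget $1$ and preference-set $C_u$;
\item for each $u$ and $2\le t\le d$, there is a \emph{chain buyer} $(u,t)$ with budget $t$ and preference-set $A_{u,t-1}\cup A_{u,t}$;
\item for each item $j$ of level $t\ge2$, there are two \emph{guards} with budget $t-1$ and preference-set $\{j\}$.
\end{itemize}
All valuations equal $d+1$, which exceeds every budget. So, between two affordable offers, a buyer prefers the one with more wanted items, and breaks ties by price. The market has $n+m=O(d^4)$.

\smallskip
\textit{From an independent set to an outcome.} Let $U$ be independent. For $u\in U$, sell one item of $C_u$ to each small buyer of $u$ for $1$, and sell $A_{u,t}$ to $(u,t)$ for $t$, for each $t\ge2$. For $u\notin U$, sell only one unshared item of $A_{u,d}$, to $(u,d)$ for $d$. This outcome is individually rational, and we check that it has no envy.

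A guard cannot afford a bundle containing her item. For $u\in U$, the small buyers are treated alike, and $(u,t)$ has $t$ wanted items while no other bundle has more than $t-1$ of them. For $u\notin U$, a bundle of interest to $(u,d)$ has exactly one wanted item and costs $d$, like her own. The small buyers and the other chain buyers of such a vertex want only unsold items. Hence $\OPT_{\rm bundle}\ge N\alpha(G)$.

\smallskip
\textit{From an outcome to an independent set.} Take any bundle-price envy-free outcome. A bundle containing an item of level $t\ge2$ costs more than $t-1$, since otherwise a guard who does not receive that item would be envious. In particular, no guard receives her item, and guards pay nothing.

Call $u$ \emph{active} if one of its small buyers receives an item of $C_u$. All $N$ small buyers of $u$ can afford that bundle, so each must receive an item of $C_u$. Thus they hold all of $C_u$, and one of them holds $A_{u,1}$ and pays at most $1$.

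We show by induction that, for active $u$ and $2\le t\le d$, buyer $(u,t)$ holds all of $A_{u,t}$. By the previous step, some other buyer holds all $t-1$ items of $A_{u,t-1}$ and pays at most $t-1$. As $(u,t)$ does not envy that buyer, she holds a wanted item. All wanted items she holds lie in $A_{u,t}$, so she pays more than $t-1$. Paying more than the other buyer, she must hold more than $t-1$ wanted items, and so she holds all of $A_{u,t}$.

Taking $t=d$ shows that the active vertices form an independent set. Let $a$ be their number. The small buyers pay at most $Na$, and the budgets of the chain buyers sum to less than $d^3=N$. So the revenue is less than $N(a+1)$.

\smallskip
\textit{Conclusion.} If the outcome is a $c$-approximation of $\OPT_{\rm bundle}$, then $a+1>\alpha(G)/c$. We obtain an independent set of size $\max\{a,1\}>\alpha(G)/(2c)$. If $c$ is a constant or $c=(n+m)^{1/4-\delta}$, then $2c=O(d^{1-4\delta})$, and Zuckerman's theorem gives $P=NP$. \qed
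\end{proof}

\end{document}
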